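# Finite-Sample Fluctuations Escape Saddle Points in Nonconvex Mean-Field Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing saddle-escape guarantees in Wasserstein space use Hessian-guided jumps and assume that the spatial part of the Hessian vanishes at critical points. Tracking such flows with particles has required further conditions along the path. We show that ordinary noisy particle gradient flow escapes saddles with no jumps and none of these conditions. For any smooth nonconvex function of bounded smooth features, $N$ particles reach approximate second-order stationarity of the free energy in time $O(\log^4N)$. All other dependence is polynomial, and no mixing assumption is made. At low temperature, the guarantee covers both parts of the Wasserstein Hessian of the objective. With the usual single-particle log-Sobolev constant, it gives global convergence for benign nonconvex objectives. In a matrix-factorization model whose population flow stays at a saddle forever, the particles reach small loss in time $O(\log^4N)$, and time of order $\log N$ is necessary.

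## 1 Introduction

Consider the minimization over probability measures on $\mathbb R^d$ of

$$F(\mu)=G(m(\mu))+\frac12\int|x|^2\,d\mu,\qquad m(\mu)=\int\phi\,d\mu .$$

The feature map $\phi$ takes values in a Hilbert space, and $G$ is smooth but need not be convex. The standard method is the $N$-particle mean-field Langevin dynamics

$$dX^i_t=-\nabla_WF(\rho_t,X^i_t)\,dt+\sqrt2\,dW^i_t,\qquad \rho_t=\frac1N\sum_{i=1}^N\delta_{X_t^i}.\tag{1}$$

For convex $G$, its population limit converges globally (Nitanda et al., 2022; Chizat, 2022), and the particle error is controlled for all time (Chen et al., 2025).

Convexity fails in matrix factorization and attention models (Kim and Suzuki, 2024), where the population flow can remain at a saddle. Yamamoto et al. (2025) therefore add Hessian-guided Gaussian jumps, obtaining perturbed Wasserstein gradient flow (PWGF). Kawata, Nitanda and Suzuki (2026) prove that particles track PWGF under three conditions: a prescribed jump schedule, a bound on accumulated curvature, and non-spikiness of the paired errors. They leave their general verification, and adaptive schedules, open. The purpose of tracking is to obtain optimization guarantees for particles, which leads to the question:

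*Can finitely many particles escape strict saddles, under smoothness alone, in a time that barely depends on their number?*

**Contributions.**

1. **Saddle escape under smoothness alone.** The dynamics (1) reaches approximate second-order stationarity in polynomial time, with only a factor $\log^4N$ for the particle number (Theorem 3.2). At low temperature, this controls the full Wasserstein Hessian of $F$ (Corollary 3.3).
2. **Global convergence beyond convexity.** The particle free energy falls to the highest stable critical level and stays below it, up to the tolerance. For benign objectives that level is the global minimum (Theorem 3.4).
3. **Matrix factorization.** For the loss in the experiments of Kawata et al., particles reach small loss while the unperturbed population limit never moves (Proposition 4.1).

**Relation to prior work.** Yamamoto et al. (2025) and Lascu and Suzuki (2026) obtain explicit escape rates when the spatial Hessian is bounded by a multiple of the gradient norm. This forces it to vanish at critical points. Kim and Suzuki (2024) give a qualitative avoidance argument. Monmarché and Reygner (2024) study convergence near local minimizers.

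Euclidean saddle-escape bounds (Jin et al., 2021), applied to the particle energy $NF$, are at least linear in $N$ and need noise that vanishes with $N$. Growth of sampling fluctuations at unstable states is known in particular models (Han-Kwan and Nguyen, 2016; Bruno et al., 2025; Blanca et al., 2025). Here the critical points are unknown, may be degenerate, and may form continua.

Our proof borrows the localize-or-improve strategy and the comparison of two runs from Jin et al. (2021). It also uses the forward–backward decomposition of Lyons and Zheng (1988) and the weighted norms of the Lyapunov–Perron method.

**Scope.** We treat continuous time and bounded features. We analyze (1) directly and do not prove a tracking bound for PWGF. Polynomial exponents are not optimized.

## 2 Particle dynamics and frozen reference measures

### 2.1 Free energy and Hessian

Let $\gamma=\mathcal N(0,I_d)$. The population limit of (1) is the Wasserstein gradient flow of

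$$\mathcal F(\mu)=G(m(\mu))+\mathrm{KL}(\mu\,|\,\gamma).$$

Other temperatures and weight decays reduce to this form by rescaling. For a moment vector $m$, put

$$V_m(x)=\tfrac12|x|^2+\langle\nabla G(m),\phi(x)\rangle,\qquad \nu_m\propto e^{-V_m}.$$

Then $\nabla_WF(\mu,\cdot)=\nabla V_{m(\mu)}$ and $\nabla_W\mathcal F(\mu)=\nabla\log(d\mu/d\nu_{m(\mu)})$.

The Hessian of $F$ is $H_\mu+H'_\mu$. The spatial part $H'_\mu$ multiplies by $\nabla^2V_{m(\mu)}$. The integral part $H_\mu$ has kernel

$$\nabla_W^2F(\mu;x,y)=D\phi(x)^*\,\nabla^2G(m(\mu))\,D\phi(y).$$

### 2.2 A Hessian-guided field inside the noise

By Itô's formula, the martingale part of the field $\nabla_WF(\rho_t,x)$ has increment

$$\frac{\sqrt2}{N}\sum_j\nabla_W^2F(\rho_t;x,X^j_t)\,dW^j_t .$$

Its covariance is $(2/N)\,dt$ times the kernel of $H_{\rho_t}^2$, which is the covariance used by PWGF. Thus finite sampling already perturbs the velocity field in Hessian-guided directions. This perturbation has size $N^{-1/2}$, while each particle moves by order one. We must show that it is amplified nonetheless.

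### 2.3 Frozen reference measures

Write $m_t=m(\rho_t)$ and divide time into windows of length $\ell$, chosen in Appendix A. In the window starting at time $a$, freeze the potential at $V=V_{m_a}$. Let $S_u$ be the semigroup of $\mathcal A=\Delta-\nabla V\cdot\nabla$, and define

$$\mu_t=\rho_aS_{t-a},\qquad a<t\le a+\ell .\tag{2}$$

This measure has a smooth positive density and is determined by the particles at time $a$.

A *test function* is a map $f$ from $\mathbb R^d$ into a separable Hilbert space, with continuous coordinates and $|f|\le1$. We write $\langle f,\mu\rangle=\int f\,d\mu$.

## 3 Fluctuation-driven escape theory

### 3.1 Second-order stationarity

Let $\operatorname{div}_\mu\xi=\mu^{-1}\operatorname{div}(\mu\xi)$. The second variation of $\mathcal F$ in the direction $-\operatorname{div}(\mu\xi)$ is

$$Q_\mu(\xi)=\int(\operatorname{div}_\mu\xi)^2d\mu+\langle\xi,H_\mu\xi\rangle_{L^2(\mu)}.$$

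At a critical point this equals the Wasserstein Hessian of $\mathcal F$, including the term $H'_\mu$; see (B.1).

**Definition 3.1.** A smooth positive density $\mu$ is *$\varepsilon$-second-order stationary* if $\|\nabla_W\mathcal F(\mu)\|_{L^2(\mu)}\le\varepsilon$ and

$$Q_\mu(\xi)\ge-\varepsilon\|\xi\|^2_{L^2(\mu)}$$

for every $\xi\in L^2(\mu)$ with $\operatorname{div}_\mu\xi\in L^2(\mu)$.

### 3.2 Main theorem

Assumption 5.1 asks for bounded smooth features, three bounded derivatives of $G$, and bounded initial entropy per particle. One constant $L\ge1$ records these bounds.

**Theorem 3.2 (Saddle escape in polylogarithmic time).** There is an absolute constant $C$ with the following property. Suppose Assumption 5.1 holds. Let $\varepsilon\in(0,1)$, put $\Theta=2dL/\varepsilon$, and take

$$N\ge\Theta^C,\qquad T\ge\Theta^C\log^4N .$$

Let $t$ be uniform on $[0,T]$ and independent of the particles. Then the reference measure (2) satisfies:

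1. $\mathbb E|\langle f,\rho_t-\mu_t\rangle|\le\varepsilon$ for every test function $f$;
2. $\mu_t$ is $\varepsilon$-second-order stationary with probability at least $1-\varepsilon$.

**The particles behave like a sample from a second-order stationary density.** A reference density is needed because $\mathcal F(\rho_t)=\infty$. Taking $f=\phi$ shows that it has nearly the same model output as the particles.

The bounds are also polynomial in the inverse temperature, so entropy can be removed from the conclusion.

**Corollary 3.3 (The full Hessian of $F$).** Let $\phi$ and $G$ satisfy Assumption 5.1, let $\delta\in(0,1)$, and put $\beta=5dL/\delta^3$. Run (1) with noise $\sqrt{2/\beta}\,dW^i_t$ from independent standard Gaussian positions. Take $N,T,t$ as in Theorem 3.2, with $\Theta=2dL/\delta$ and a larger $C$. Then there is a reference measure $\mu_t$ satisfying part 1 with error $\delta$ such that, with probability at least $1-\delta$,

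$$\|\nabla_WF(\mu_t)\|_{L^2(\mu_t)}\le\delta,\qquad \langle\xi,(H_{\mu_t}+H'_{\mu_t})\xi\rangle_{L^2(\mu_t)}\ge-\delta$$

for all fields with $|\xi|\le1$ and $\operatorname{Lip}\xi\le1/\delta$.

### 3.3 Global convergence

Let $\Sigma_m$ be the covariance of $\phi$ under $\nu_m$. Call $m$, with $|m|\le1$, *$\alpha$-stable* if

$$|m-m(\nu_m)|\le\alpha,\qquad \Sigma_m+\Sigma_m\nabla^2G(m)\Sigma_m\succeq-\alpha I .$$

For $\alpha=0$, this says that $\nu_m$ is a critical point of $\mathcal F$ with nonnegative second variation. Put

$$\mathcal F_\alpha=\sup\{\mathcal F(\nu_m):m\text{ is $\alpha$-stable}\}.$$

We call $\mathcal F$ *benign* if $\mathcal F_0=\inf\mathcal F$.

Let $\kappa\in(0,1]$ be a common log-Sobolev constant of the measures $\nu_m$, so that $\mathrm{KL}(\cdot\,|\,\nu_m)\le \mathrm I(\cdot\,|\,\nu_m)/(2\kappa)$, where $\mathrm I$ is relative Fisher information. The Holley–Stroock lemma always permits $\kappa=e^{-2L}$. Let $P_t$ be the joint law of the particles.

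**Theorem 3.4 (Descent to the highest stable level).** Suppose Assumption 5.1 holds, and put $\Theta=2dL/(\alpha\kappa)$ with $\alpha\in(0,1)$. There is an absolute constant $C$ such that, for $N\ge\Theta^C$ and every $t\ge\Theta^C\log^4N$,

$$\mathbb E\,G(m_t)+\frac1N\mathrm{KL}(P_t\,|\,\gamma^{\otimes N})\le\mathcal F_\alpha+\alpha .$$

Moreover, $\mathcal F_\alpha\downarrow\mathcal F_0$ as $\alpha\downarrow0$. For benign $\mathcal F$, the bound therefore tends to $\inf\mathcal F$.

The constant $\kappa$ is the single-particle constant of the convex theory. The joint system need not mix, and there may be many separated minimizers.

## 4 Global convergence in a matrix factorization model

A particle is now a matrix $x\in\mathbb R^{n_1\times n_2}$. With entrywise $\tanh$, set

$$U_\mu=\int\tanh(x)\,d\mu,\qquad \Phi(U)=\tfrac14\|UU^\top-M\|_F^2 .$$

Assume that $M\neq0$ is positive semidefinite of rank at most $n_2$, with rows of Euclidean norm at most $1/4$. The target in Appendix C of Kawata et al. (2026) qualifies: it has rank two and squared row norms $5/128$.

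Run (1) with loss $\beta\Phi(U_\mu)$, for a fixed $\beta\ge1$, from $P_0=\gamma^{\otimes N}$.

**Proposition 4.1 (Particles succeed where the population stalls).** The population flow stays at $\gamma$, where $\Phi=\|M\|_F^2/4$. For all sufficiently large $N$,

$$\mathbb E\,\Phi(U_{\rho_t})\ge\|M\|_F^2/8\quad\text{for }t\le c_1\log N,$$

$$\mathbb E\,\Phi(U_{\rho_t})\le c_0/\beta\quad\text{for all }t\ge c_2\log^4N .$$

Here $c_0$ depends only on $n_1,n_2$, and $c_1,c_2>0$ do not depend on $N$.

Thus the time bounds in Section 3 must grow at least like $\log N$.

## 5 Technical assumptions and proof overview

### 5.1 Technical assumptions

**Assumption 5.1.** Let $\mathsf E$ be a separable Hilbert space and $L\ge1$.

1. The map $\phi:\mathbb R^d\to\mathsf E$ is smooth, with $|\phi|\le1$, $\|D\phi\|_{\mathrm{HS}}\le1$ and $|D^2\phi[v,v]|\le|v|^2$.
2. The function $G$ is $C^3$ near the unit ball of $\mathsf E$. Its first three derivatives have norm at most $L$ on that ball.
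3. $\mathrm{KL}(P_0\,|\,\gamma^{\otimes N})\le LN$.

The unit bounds on $\phi$ are a normalization. The initial particles need not be independent.

### 5.2 Proof sketch

**Slow windows (Appendix A.2).** Moving the moments by a distance $r$ within time $\ell$ costs entropy of order $Nr^2/\ell$. Only $O(N)$ entropy is available, so the moments barely move in most windows.

**Frozen comparison (Appendix A.3).** In such a window, the particles agree with (2) on test functions. At most times, $\mu_t$ is nearly invariant for the frozen dynamics.

**Two independent continuations (Appendix A.4).** Suppose $\mu_t$ has negative curvature, and continue the system twice with independent noises. If both runs remain slow, the difference of their moments solves a nearly linear Volterra equation. This equation has an unstable mode. Its solution can stay bounded only if one nearly Gaussian noise coefficient is nearly zero, which is unlikely.

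We compare the runs only through test functions. No particles are paired, so no non-spikiness condition arises.

## 6 Conclusion

The sampling fluctuations of mean-field Langevin dynamics suffice to escape strict saddles in time polylogarithmic in the particle number. This extends its finite-particle global convergence theory from convex to benign objectives.

**Limitations & future directions.** A gap remains between $\log N$ and $\log^4N$. Time discretization and unbounded features are not treated. As in the convex case, the constant $\kappa$ in Theorem 3.4 can be exponentially small in the inverse temperature; Theorem 3.2 does not involve it.

## Appendix A. The general escape argument

### A.1 Notation and standard estimates

Throughout, $K$ denotes a changing constant bounded by an absolute power of $\Theta=2dL/\varepsilon$. It never depends on $N$ or on the small parameter $\eta\in(0,1)$. Set

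$$\tau=\frac{16}{\varepsilon}\log N,\qquad \ell=\frac{\tau}{\eta^3},\qquad r=\frac\eta\ell .$$

We take $\eta$ to be a sufficiently large negative power of $\Theta$, and assume $\ell/\sqrt N\le\eta$. Appendix A.5 checks these choices. Write $\phi_w=\langle w,\phi\rangle$ for $w\in\mathsf E$.

In a window starting at $a$, put $\nu=\nu_{m_a}$. Since $\nabla^2V\succeq-L$, the following facts hold.

* The reverse Poincaré inequality gives $|\nabla S_uf|^2\le L(1-e^{-2Lu})^{-1}S_u(f^2)$ for bounded scalar $f$ (Bakry et al., 2014, Section 4.7). Summing over coordinates, every test function satisfies
$$\|DS_uf\|_{\mathrm{HS}}\le k(u):=\sqrt{L+1/(2u)}.\tag{A.1}$$
* The log-Harnack inequality gives $\mathrm{KL}(\delta_xS_1\,|\,\delta_yS_1)\le L|x-y|^2$ (Wang, 2010).
* Relative entropy decreases at a rate equal to relative Fisher information. With joint convexity of entropy, this yields
$$\int_1^\infty \mathrm I(\rho_aS_u\,|\,\nu)\,du\le L\iint|x-y|^2\,\rho_a(dx)\,\nu(dy).\tag{A.2}$$

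The particle system is reversible for $\pi\propto e^{-NG(m)}\gamma^{\otimes N}$. Put $h_t=\mathrm{KL}(P_t\,|\,\pi)$. Since $G$ oscillates by at most $2L$, we have $0\le h_t\le h_0\le3LN$ and $\mathrm{KL}(P_t\,|\,\gamma^{\otimes N})\le5LN$. Also $\mathrm{KL}(\nu\,|\,\gamma)\le2L$. The entropy inequality applied to $|x|^2/4$ then bounds the expectation of the right side of (A.2) by $K$.

### A.2 Slow windows

**Lemma A.1 (Movement costs entropy).** For $a<a'$,

$$\mathbb P\Big(\sup_{a\le t\le a'}|m_t-m_a|>r\Big)\le\frac{16(a'-a)}{Nr^2}\,(h_a-h_{a'}+2).$$

*Proof.* **Step 1: forward and backward martingales.** Let $\mathcal L_N$ be the particle generator. The path functional

$$M_t=m_t-m_a-\int_a^t\mathcal L_Nm(X_s)\,ds$$

is a martingale for any initial law. Its scalar bracket is at most $v=2(a'-a)/N$. By Itô's formula, $\cosh(c|M_t|)e^{-c^2[M]_t/2}$ is a supermartingale for every $c>0$. Hence

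$$\mathbb P(\sup|M|>u)\le2e^{-u^2/(2v)}.$$

Let $\widetilde M$ be the same functional of the reversed path $s\mapsto X_{a+a'-s}$. The drift integrals cancel in the identity

$$2(m_t-m_a)=M_t-(\widetilde M_{a'}-\widetilde M_{a+a'-t}).$$

The event in the lemma therefore requires $\sup|M|>r$ or $\sup|\widetilde M|>r/2$.

**Step 2: change of measure.** Let $\mathbb Q$ be the law under which the reversed path follows (1) from $P_{a'}$. By reversibility, the densities of $\mathbb P$ and $\mathbb Q$ relative to the stationary path law are $(dP_a/d\pi)(X_a)$ and $(dP_{a'}/d\pi)(X_{a'})$. Thus $\mathrm{KL}(\mathbb P\,|\,\mathbb Q)=h_a-h_{a'}$.

Put $x=Nr^2/(16(a'-a))$ and $E=\{\sup|\widetilde M|>r/2\}$, so that $\mathbb Q(E)\le2e^{-x}$. The inequality $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\,|\,\mathbb Q)+\log2$ gives

$$\mathbb P(E)\le(h_a-h_{a'}+2\log2)/x .$$

Finally, $\mathbb P(\sup|M|>r)\le2e^{-4x}\le1/(2x)$. ∎

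### A.3 Comparison with the frozen dynamics

In this subsection and the next, condition on the history up to time $a$. Define

$$q_t=\nabla G(m_t)-\nabla G(m_a),\qquad A=\nabla^2G(m_a),\qquad \Gamma_uf=(DS_uf)\,D\phi^* .$$

If $f$ is a test function, then so is $\Gamma_uf/k(u)$, with values in a space of Hilbert–Schmidt operators.

**Lemma A.2 (Mild equation).** For $a\le s\le t$ and every test function $f$,

$$\langle f,\rho_t\rangle=\langle S_{t-s}f,\rho_s\rangle-\int_s^t\langle\Gamma_{t-v}f,\rho_v\rangle q_v\,dv+Z_{s,t}(f),\tag{A.3}$$

where

$$Z_{s,t}(f)=\frac{\sqrt2}N\sum_i\int_s^tDS_{t-v}f(X_v^i)\,dW_v^i,\qquad \mathbb E|Z_{s,t}(f)|^2\le\frac{K(1+t-s)^2}{N}.$$

*Proof.* Apply Itô's formula coordinatewise to $S_{t-v}f(X_v^i)$ for $v<t$. Since $|q|\le2L$, the formula itself bounds each particle's martingale term by $2+2L\int_0^{t-s}k$. We may thus let $v\uparrow t$ in $L^2$. The $N$ martingale terms are orthogonal, which gives the variance bound. ∎

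Define the slow-window event

$$E_a=\Big\{\sup_{a\le t\le a+2\ell}|m_t-m_a|\le r\Big\}.$$

On $E_a$ we have $|q_t|\le Lr$. Since $r\ell=\eta$, equation (A.3) gives

$$|\langle f,\rho_t-\rho_aS_{t-a}\rangle|\le K\eta+|Z_{a,t}(f)|,\qquad a\le t\le a+2\ell .\tag{A.4}$$

Now let $\mu$ be a smooth positive density such that

$$b=\nabla\log\frac{d\mu}{d\nu}\quad\text{satisfies}\quad\|b\|_{L^2(\mu)}^2\le\eta^2/\tau .\tag{A.5}$$

Let $\Lambda\succeq0$ be the self-adjoint operator on $L^2(\mu)$ associated with the closure of the form $\int|\nabla g|^2d\mu$ on $C_c^\infty$. Its form domain contains all bounded Lipschitz functions. Define

$$Bw=\Lambda^{1/2}\phi_w,\qquad \mathcal H=\Lambda+BAB^*,\qquad R(u)=\langle\Gamma_u\phi,\mu\rangle .$$

Note that $\|B\|_{\mathrm{HS}}\le1$. We complexify when taking Laplace transforms.

**Lemma A.3 (Nearly invariant measures).** Assume (A.5).

1. For $s\le\tau$ and every test function $f$, $|\langle S_sf-f,\mu\rangle|\le2\eta$.
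2. For $\operatorname{Re}z\ge\varepsilon/8$, the function $g_{z,w}=\int_0^\infty e^{-zu}S_u\phi_w\,du$ satisfies
$$\|\nabla g_{z,w}\|_\infty\le K|w|,\qquad \|\nabla g_{z,w}-\nabla(z+\Lambda)^{-1}\phi_w\|_{L^2(\mu)}\le K\eta|w| .$$
3. For the same $z$, the transform $\widehat R(z)=\int_0^\infty e^{-zu}R(u)\,du$ is within $K\eta$ in operator norm of $R_0(z):=B^*(z+\Lambda)^{-1}B$.

*Proof.* For compactly supported $\psi$, integration by parts gives

$$\int\psi\,\mathcal Ag\,d\mu=-\int\nabla\psi\cdot\nabla g\,d\mu-\int\psi\,b\cdot\nabla g\,d\mu .\tag{A.6}$$

Put $J=\int_0^s\int\|DS_uf\|^2_{\mathrm{HS}}\,d\mu\,du$. Apply (A.6) coordinatewise with $\psi=g=S_uf$ and integrate in $u$. This gives

$$2J\le1+2\eta\sqrt J\le1+\eta^2+J,$$

so $J\le2$. To justify this, first integrate from $u_0>0$ with a spatial cutoff. Remove the cutoff using (A.1), and then let $u_0\downarrow0$. Taking $\psi=1$ in the same way gives $|\langle S_sf-f,\mu\rangle|\le\eta\sqrt J$, which proves part 1.

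The first bound in part 2 follows from (A.1). Since $(z-\mathcal A)g_{z,w}=\phi_w$, identity (A.6) yields

$$(z+\Lambda)g_{z,w}=\phi_w-b\cdot\nabla g_{z,w}.$$

The second bound follows because $\|\Lambda^{1/2}(z+\Lambda)^{-1}\|\le(\operatorname{Re}z)^{-1/2}$.

Finally, $\langle w,\widehat R(z)w'\rangle=\int\nabla g_{z,w}\cdot\nabla\phi_{w'}\,d\mu$ for real $w,w'$. Replacing $g_{z,w}$ by $(z+\Lambda)^{-1}\phi_w$ gives $\langle w,R_0(z)w'\rangle$, which proves part 3. ∎

### A.4 Unstable windows are rarely slow

**Proposition A.4.** Fix $t_0\in(a,a+\ell]$. Suppose that $\mu=\mu_{t_0}$ satisfies (A.5) and $\inf\operatorname{spec}\mathcal H<-\varepsilon/2$. Then, conditionally on the history up to $a$,

$$\mathbb P(E_a)\le K\eta^{1/8}.$$

Both hypotheses are determined by that history.

*Proof.* **Step 1: choose a weight away from the spectrum.** The operator $BAB^*$ has trace norm at most $L$, and $\Lambda\succeq0$. The negative spectrum of $\mathcal H$ thus consists of eigenvalues whose absolute values sum to at most $L$. At most $16L/\varepsilon$ of them lie below $-\varepsilon/16$. We can therefore choose

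$$\theta\in[\varepsilon/8,\varepsilon/4]\quad\text{with}\quad\operatorname{dist}(-\theta,\operatorname{spec}\mathcal H)\ge1/K .$$

The resolvent identity gives $(I+R_0(z)A)^{-1}=I-B^*(z+\mathcal H)^{-1}BA$. By Lemma A.3(3) and a Neumann series,

$$\sup_{\operatorname{Re}z=\theta}\|(I+\widehat R(z)A)^{-1}\|\le K .\tag{A.7}$$

**Step 2: branch the system.** Let $X'$ agree with $X$ until $t_0$ and use independent Brownian motions afterwards. Let $\mathcal E$ be the event that both runs satisfy $E_a$. Conditional independence at $t_0$ and Jensen's inequality give $\mathbb P(\mathcal E)\ge\mathbb P(E_a)^2$. It suffices to show that $\mathbb P(\mathcal E)\le K\eta^{1/4}$.

Shift time so that $t_0=0$. By (A.4) and Lemma A.3(1), on $\mathcal E$,

$$|\langle f,\rho_s-\mu\rangle|\le K\eta+|Z_{a,s}(f)|,\qquad0\le s\le\tau .\tag{A.8}$$

The same holds for the primed run. Put

$$\Delta_t=\rho_t-\rho_t',\qquad y_t=m_t-m_t',\qquad \bar Z_t(f)=Z_{0,t}(f)-Z'_{0,t}(f).$$

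Subtracting the two mild equations gives

$$\langle f,\Delta_t\rangle=\bar Z_t(f)-\int_0^t\Big[\langle\Gamma_uf,\rho_{t-u}\rangle(q-q')_{t-u}+\langle\Gamma_uf,\Delta_{t-u}\rangle q'_{t-u}\Big]du .\tag{A.9}$$

**Step 3: control all test functions by the moments.** For a Hilbert-valued process $x$, define

$$\|x\|_*^2=\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^\tau e^{-2\theta t}|x_t|^2dt\Big].$$

Delaying a process by $u$ multiplies this seminorm by at most $e^{-\theta u}$. Also $\int_0^\infty e^{-\theta u}k(u)\,du\le K$. Dropping $\mathbf 1_{\mathcal E}$ and using Lemma A.2 gives $\|\bar Z(f)\|_*\le KN^{-1/2}$.

Let $\mathsf D=\sup_f\|\langle f,\Delta\rangle\|_*$, where $f$ ranges over deterministic test functions. This is finite, and the supremum is outside the expectation. On $\mathcal E$ we have $|q-q'|\le L|y|$ and $|q'|\le Lr$. Minkowski's inequality in (A.9) gives

$$\mathsf D\le KN^{-1/2}+K\|y\|_*+Kr\,\mathsf D .$$

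Since $Kr\le1/2$,

$$\mathsf D\le K(\|y\|_*+N^{-1/2}).\tag{A.10}$$

**Step 4: linearize.** With $f=\phi$, equation (A.9) becomes

$$y_t+\int_0^tR(u)Ay_{t-u}\,du=\bar Z_t(\phi)+e_t,\qquad 0\le t\le\tau,\tag{A.11}$$

where

$$e_t=-\int_0^t\Big[R(u)(q-q'-Ay)+\langle\Gamma_u\phi,\rho-\mu\rangle(q-q')+\langle\Gamma_u\phi,\Delta\rangle q'\Big]_{t-u}du .$$

We estimate the three terms on $\mathcal E$.

* The first contributes at most $Kr\|y\|_*$, since $|q-q'-Ay|\le Lr|y|$.
* For the second, apply (A.8). Multiply its deterministic part by $|q-q'|\le L|y|$, and its noise part by $|q-q'|\le2Lr$. The contribution is at most $K\eta\|y\|_*+Kr\ell N^{-1/2}$.
* The third contributes at most $Kr\,\mathsf D$.

Using $r\ell=\eta$ and (A.10), we obtain

$$\|e\|_*\le K\eta\,(\|y\|_*+N^{-1/2}).\tag{A.12}$$

**Step 5: two slow runs stay close in the weighted norm.** For a process $x$, let $\widehat x(z)=\int_0^\tau e^{-zt}x_t\,dt$. Extend $y$ by zero after $\tau$. The convolution in (A.11) then has a tail

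$$j_t=\mathbf 1_{\{t>\tau\}}\int_0^\tau R(t-s)Ay_s\,ds,\qquad |j_t|\le K\tau .$$

Since $e^{-\theta\tau}\le N^{-2}$, its norm in $L^2(e^{-2\theta t}dt)$ is at most $K/N$. Write $\widehat j$ for its Laplace transform on $(\tau,\infty)$, and $\widehat Z$ for the transform of $\bar Z(\phi)$. Then

$$(I+\widehat R(z)A)\,\widehat y(z)=\widehat Z(z)+\widehat e(z)+\widehat j(z),\qquad\operatorname{Re}z\ge\theta .\tag{A.13}$$

Apply Plancherel's theorem on the line $\operatorname{Re}z=\theta$, path by path, and use (A.7). This gives $\|y\|_*\le K(N^{-1/2}+\|e\|_*)$. Together with (A.12), for small $\eta$,

$$\|y\|_*\le KN^{-1/2},\qquad \|e\|_*\le K\eta N^{-1/2}.\tag{A.14}$$

**Step 6: the unstable noise coefficient must be small.** Choose a unit vector $v$ with $\mathcal Hv=-\lambda v$ and $\varepsilon/2<\lambda\le L$. Put $w=-AB^*v$. Then

$$|w|\le L,\qquad v=(\lambda+\Lambda)^{-1}Bw,\qquad (I+AR_0(\lambda))w=0 .$$

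Pair (A.13) at $z=\lambda$ with $w$. By Lemma A.3(3), the left side has absolute value at most $K\eta|\widehat y(\lambda)|$. Since $\lambda-\theta\ge\varepsilon/4$, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E}|\widehat x(\lambda)|^2]\le K\|x\|_*^2$ and $|\widehat j(\lambda)|\le K/N$. Hence (A.14) implies

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,N\langle w,\widehat Z(\lambda)\rangle^2\big]\le K\eta^2 .\tag{A.15}$$

**Step 7: this coefficient is rarely small.** Let $g=g_{\lambda,w}$ and define the martingale

$$\mathsf M_t=\sqrt{\frac2N}\sum_i\int_0^te^{-\lambda s}\big(\nabla g(X_s^i)\cdot dW_s^i-\nabla g(X_s'^{\,i})\cdot dW_s'^{\,i}\big).$$

By stochastic Fubini, $\sqrt N\langle w,\widehat Z(\lambda)\rangle$ is the same integral at $t=\tau$, with $g$ replaced by $\int_0^{\tau-s}e^{-\lambda u}S_u\phi_w\,du$. Fubini applies because $S_u\phi_w$ is uniformly Lipschitz for $u\le\tau$. The two integrals differ in $L^2$ by at most $K\sqrt\tau e^{-\lambda\tau}\le K\eta$. So (A.15) gives

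$$\mathbb E[\mathbf 1_{\mathcal E}\mathsf M_\tau^2]\le K\eta^2 .$$

The bracket of $\mathsf M$ is

$$[\mathsf M]_\tau=2\int_0^\tau e^{-2\lambda s}\big\langle|\nabla g|^2,\rho_s+\rho_s'\big\rangle\,ds .$$

We have $\|\nabla(\lambda+\Lambda)^{-1}\phi_w\|_{L^2(\mu)}=\|v\|=1$. Lemma A.3(2) therefore gives $\int|\nabla g|^2d\mu=1+O(K\eta)$. Applying (A.8) to $|\nabla g|^2/K$ and using $\ell/\sqrt N\le\eta$, we get

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\big|[\mathsf M]_\tau-2/\lambda\big|\big]\le K\eta .$$

By the Dambis–Dubins–Schwarz theorem, $\mathsf M_\tau=\mathsf B_{[\mathsf M]_\tau}$ for a standard Brownian motion $\mathsf B$. Markov's inequality now yields

$$\mathbb P(\mathcal E)\le K\sqrt\eta+\mathbb P\Big(\min_{|u-2/\lambda|\le\sqrt\eta}|\mathsf B_u|\le\sqrt\eta\Big).$$

At the left end of this time interval, $\mathsf B$ has density at most $\sqrt L$. Its later increments are independent of that value, and their maximum size over the interval has mean $O(\eta^{1/4})$. The last probability is thus at most $K\eta^{1/4}$. ∎

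### A.5 Proof of Theorem 3.2

**Step 1: count the bad times.** Cover $[0,T]$ by $n=\lceil T/\ell\rceil$ windows. For $T\ge\ell$, averaging over $[0,T]$ costs at most twice the average over these windows. Summing Lemma A.1 and using $h_0\le3LN$ gives

$$\frac1n\sum_{j<n}\mathbb P(E_{j\ell}^c)\le\frac{K\ell}{r^2}\Big(\frac\ell T+\frac1N\Big)=K\Big(\frac{\ell^4}{\eta^2T}+\frac{\ell^3}{\eta^2N}\Big).$$

This is at most $K\eta$ when

$$T\ge\ell^4/\eta^3,\qquad N\ge\ell^3/\eta^3 .\tag{A.16}$$

These conditions also give $\ell/\sqrt N\le\eta$. By (A.4), $\mathbb E|\langle f,\rho_t-\mu_t\rangle|\le K\eta$ for every test function.

Let $a$ be the start of the window containing $t$. Outside an event of probability $K\eta^{1/8}$, the event $E_a$ and all of the following hold:

* Condition (A.5) holds for $\mu_t$. By (A.2), it fails with probability at most $K(1+\tau/\eta^2)/\ell\le K\eta$.
* $\mathcal H\succeq-\varepsilon/2$, by Proposition A.4.
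* $|m(\mu_t)-m_a|\le\sqrt\eta$, by (A.4) with $f=\phi$ and Markov's inequality.

**Step 2: verify Definition 3.1.** Work on this event and write $\mu=\mu_t$. First,

$$\|\nabla_W\mathcal F(\mu)\|_{L^2(\mu)}\le\eta+L\sqrt\eta .$$

Let $\xi$ and $\operatorname{div}_\mu\xi$ belong to $L^2(\mu)$. By Riesz representation, there is $v$ with $\|v\|\le\|\xi\|$ such that

$$\langle v,\Lambda^{1/2}g\rangle=\int\xi\cdot\nabla g\,d\mu=-\int g\operatorname{div}_\mu\xi\,d\mu$$

for every $g$ in the form domain. Hence $\Lambda^{1/2}v=-\operatorname{div}_\mu\xi$ and $B^*v=\int D\phi\,\xi\,d\mu$. Since $\|\nabla^2G(m(\mu))-A\|\le L\sqrt\eta$,

$$Q_\mu(\xi)\ge\|\Lambda^{1/2}v\|^2+\langle B^*v,AB^*v\rangle-L\sqrt\eta\,\|\xi\|^2\ge-\big(\varepsilon/2+L\sqrt\eta\big)\|\xi\|^2 .$$

**Step 3: choose the parameters.** Take $\eta=\Theta^{-C_1}$, with an absolute $C_1$ large enough that all the absorptions above hold and $K\eta^{1/8}\le\varepsilon/2$. Then $\ell\le\Theta^{C_2}\log N$ for an absolute $C_2$. For large $C$, the hypotheses $N\ge\Theta^C$ and $T\ge\Theta^C\log^4N$ imply (A.16). ∎

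## Appendix B. Low temperature, global convergence and matrix factorization

### B.1 Proof of Corollary 3.3

**Step 1: rescale.** In the variable $\sqrt\beta\,x$, the dynamics is (1) with features $\phi(\cdot/\sqrt\beta)$ and outer function $\beta G$. Assumption 5.1 holds with $d\beta L$ in place of $L$. Apply Theorem 3.2 with $\varepsilon=\delta/(10dL)$.

Let $\mu$ be $\varepsilon$-second-order stationary in the new variable. Put $V=V_{m(\mu)}$ and $b=\nabla_W\mathcal F(\mu)$. Then $\nabla V$ corresponds to $\sqrt\beta\,\nabla_WF$. The operators $H_\mu$ and $H'_\mu=\nabla^2V$ are unchanged by the rescaling.

**Step 2: the gradient.** Integration by parts gives

$$\|\nabla V\|^2=\int\Delta V\,d\mu+\int b\cdot\nabla V\,d\mu\le2dL+\varepsilon\|\nabla V\| .$$

Thus $\|\nabla V\|^2\le5dL$, and $\|\nabla_WF\|^2\le5dL/\beta\le\delta^2$.

**Step 3: the Hessian.** For smooth compactly supported $\xi$, write $\operatorname{div}_\mu\xi=\operatorname{div}\xi-\nabla V\cdot\xi+b\cdot\xi$. Integrating by parts twice gives

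$$\int(\operatorname{div}_\mu\xi)^2d\mu=\int\Big(\nabla^2V[\xi,\xi]+\operatorname{tr}\big((\nabla\xi)^2\big)+b\cdot(\xi\cdot\nabla)\xi+(b\cdot\xi)\operatorname{div}_\mu\xi\Big)d\mu .\tag{B.1}$$

The fields in the corollary have $|\xi|\le1$ and Lipschitz constant at most $1/(\delta\sqrt\beta)\le1$ in the new variable. Identity (B.1) extends to them by cutoff and mollification.

The trace term is at most $d/(\beta\delta^2)\le\delta/5$. Since $\|\operatorname{div}_\mu\xi\|\le d+\sqrt{5dL}+1\le5dL$, the last two terms total at most $6dL\varepsilon$. Using $Q_\mu(\xi)\ge-\varepsilon$,

$$\langle\xi,(H_\mu+H_\mu')\xi\rangle\ge-\delta/5-7dL\varepsilon\ge-\delta .\qquad∎$$

### B.2 Proof of Theorem 3.4

Take $\varepsilon=(\alpha\kappa/(2L))^{C_3}$ with a large absolute constant $C_3$.

**Step 1: second-order stationarity implies stability.** Let $\mu$ be $\varepsilon$-second-order stationary. Put $m=m(\mu)$, $\nu=\nu_m$ and $b=\nabla_W\mathcal F(\mu)$. The log-Sobolev and Pinsker inequalities give $\|\mu-\nu\|_{L^1}\le\varepsilon/\sqrt\kappa$. In particular, $|m-m(\nu)|\le\varepsilon/\sqrt\kappa$.

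Fix a unit vector $w$, and let $S_u$ now be the semigroup for $V_m$. Set

$$\psi=\phi_w-\langle\phi_w,\nu\rangle,\qquad z=\varepsilon^{1/4},\qquad g=\int_0^\infty e^{-zu}S_u\psi\,du,\qquad\xi=\nabla g .$$

Then $|zg|\le2$, and (A.1) gives $|\xi|\le5\sqrt L/z$. The Poincaré inequality, which follows from the log-Sobolev inequality, gives $\|zg\|_{L^2(\nu)}\le z/\kappa$. Since $\operatorname{div}_\mu\xi=zg-\psi+b\cdot\xi$,

$$\|\operatorname{div}_\mu\xi+\psi\|_{L^2(\mu)}\le8\sqrt L\,\varepsilon^{1/4}/\kappa .$$

Also $\int D\phi\,\xi\,d\mu=-\int\phi\operatorname{div}_\mu\xi\,d\mu$. Replacing $\operatorname{div}_\mu\xi$ by $-\psi$, and then $\mu$ by $\nu$, yields

$$\langle w,(\Sigma_m+\Sigma_m\nabla^2G(m)\Sigma_m)w\rangle=Q_\mu(\xi)+O(L^{3/2}\varepsilon^{1/4}/\kappa).$$

Since $Q_\mu(\xi)\ge-25L\sqrt\varepsilon$, the vector $m$ is $\alpha$-stable.

**Step 2: bound the particle free energy.** Write $\mathcal F^N(P_t)$ for the left side of the theorem. Define

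$$\mathcal J(m)=G(m)-\langle\nabla G(m),m\rangle-\log\int e^{-\langle\nabla G(m),\phi\rangle}d\gamma .$$

Its gradient is $\nabla^2G(m)(m(\nu_m)-m)$, so it is $2L$-Lipschitz. Taylor's formula gives $|\mathcal J(m)-\mathcal F(\nu_m)|\le L|m-m(\nu_m)|^2$.

We condition on all particles but one, as Chen et al. (2025) do in the convex case. For a configuration with moment vector $m$, put $m^{-i}=m-\phi(x^i)/N$. Then

$$NG(m)=NG(m^{-i})+\langle\nabla G(m^{-i}),\phi(x^i)\rangle+O(L/N).$$

The conditional law $\pi(\cdot\,|\,x^{-i})$ thus has log-density $O(L/N)$ relative to $\nu_{m^{-i}}$. By Holley–Stroock, it satisfies a log-Sobolev inequality with constant $\kappa/2$. Moreover,

$$\frac1N\sum_i\log\frac{d\pi(\cdot\,|\,x^{-i})}{d\gamma}(x^i)=\mathcal J(m)-G(m)+O(L/N).$$

Tensorization of entropy gives $\mathrm{KL}(P_t\,|\,\gamma^{\otimes N})\le\sum_i\mathbb E\,\mathrm{KL}(P_t(\cdot\,|\,X^{-i})\,|\,\gamma)$. Split each summand at $\pi(\cdot\,|\,X^{-i})$ and apply the conditional log-Sobolev inequality. We obtain

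$$\mathcal F^N(P_t)\le\mathbb E\,\mathcal J(m_t)+\frac{\mathrm I(P_t\,|\,\pi)}{\kappa N}+O(L/N).\tag{B.2}$$

**Step 3: average in time.** For uniform $t\in[0,T]$, Theorem 3.2, Step 1 and the Lipschitz bound on $\mathcal J$ give

$$\mathbb E\,\mathcal J(m_t)\le\mathcal F_\alpha+O(L\varepsilon/\kappa).$$

Also $\int_0^T\mathrm I(P_t\,|\,\pi)\,dt\le h_0\le3LN$. The quantity $\mathcal F^N(P_t)$ differs from $h_t/N$ by a constant, so it is nonincreasing. Averaging (B.2) therefore gives

$$\mathcal F^N(P_T)\le\mathcal F_\alpha+O\Big(\frac{L\varepsilon}\kappa+\frac L{\kappa T}+\frac LN\Big)\le\mathcal F_\alpha+\alpha$$

for every $T\ge\Theta^C\log^4N$.

**Step 4: let $\alpha\downarrow0$.** The densities $d\nu_m/d\gamma$ are bounded by $e^{2L}$. The map $\sigma\mapsto\int\phi\,\sigma\,d\gamma$ is Hilbert–Schmidt on $L^2(\gamma)$. Hence the vectors $m(\nu_m)$ lie in a compact set.

Any sequence of $\alpha_j$-stable vectors with $\alpha_j\to0$ thus has a convergent subsequence. By continuity, its limit is $0$-stable and the values $\mathcal F(\nu_m)$ converge. This proves $\mathcal F_\alpha\downarrow\mathcal F_0$. ∎

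### B.3 Proof of Proposition 4.1

Assumption 5.1 holds after dividing the features by $\sqrt{n_1n_2}$. Below, $c$ depends only on $n_1,n_2$.

**Step 1: stable points avoid saturation.** Let $\iota$ be the Cramér transform of $\tanh$ under the standard normal law. It is smooth, even and strictly convex on $(-1,1)$. Put $\mathcal I(U)=\sum_{j,l}\iota(U_{jl})$.

Let $U$ be the mean matrix of a $0$-stable point. Its Gibbs measure is a product of exponential tilts. This measure has relative entropy $\mathcal I(U)$ and feature covariance $\nabla^2\mathcal I(U)^{-1}$. Thus

$$\beta\nabla\Phi(U)+\nabla\mathcal I(U)=0,\qquad\beta\nabla^2\Phi(U)+\nabla^2\mathcal I(U)\succeq0 .$$

Pair row $j$ of the first identity with row $j$ of $U$. Since $\nabla\Phi=(UU^\top-M)U$ and $u\,\iota'(u)\ge0$,

$$\big\langle(UU^\top-M)_j,(UU^\top)_j\big\rangle\le0 .$$

Hence $|U_j|^2\le|(UU^\top)_j|\le|M_j|\le1/4$. All entries of $U$ lie in $[-1/2,1/2]$, and therefore

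$$\mathcal I(U)\le c,\qquad|\nabla\Phi(U)|\le c/\beta,\qquad\nabla^2\Phi(U)\succeq-(c/\beta)I .$$

**Step 2: stable points have small loss.** Among the factorizations $M=U_*U_*^\top$, choose $U_*\in\mathbb R^{n_1\times n_2}$ closest to $U$. Put $\Xi=U-U_*$. Direct expansion gives

$$\nabla^2\Phi(U)[\Xi,\Xi]=4\langle\nabla\Phi(U),\Xi\rangle-\tfrac32\|UU^\top-M\|_F^2+\tfrac12\|\Xi\Xi^\top\|_F^2 .$$

For this choice of $U_*$, Ge et al. (2017, Lemma 6) prove $\|\Xi\Xi^\top\|_F^2\le2\|UU^\top-M\|_F^2$. It follows that

$$2\Phi(U)\le4\langle\nabla\Phi(U),\Xi\rangle-\nabla^2\Phi(U)[\Xi,\Xi]\le c/\beta .$$

So $\mathcal F_0\le c$. Choose $\alpha$ with $\mathcal F_\alpha\le c+1$. Theorem 3.4 gives $\beta\,\mathbb E\,\Phi(U_{\rho_t})\le c+2$ for all $t\ge c_2\log^4N$.

**Step 3: the initial delay.** Since $U_\gamma=0$ and $\nabla\Phi(0)=0$, the measure $\gamma$ is stationary for the population flow.

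Let $Y^i$ be Ornstein–Uhlenbeck processes with the same initial positions and noises as $X^i$. They are independent and stationary, so their mean feature has expected norm at most $c/\sqrt N$. The interaction drift is bounded by a constant times $|U_{\rho_t}|$. For some $c'$ independent of $N$,

$$\mathbb E|U_{\rho_t}|\le\frac c{\sqrt N}+c'\int_0^t\mathbb E|U_{\rho_s}|\,ds .$$

Grönwall's inequality gives $\mathbb E|U_{\rho_t}|\le cN^{-1/4}$ for $t\le(\log N)/(4c')$. Since $\Phi$ is Lipschitz on bounded sets and $\Phi(0)=\|M\|_F^2/4$, the lower bound follows. ∎
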